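\documentclass[12pt, oneside, reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Theorem}{Theorem}
\renewcommand{\theTheorem}{\Alph{Theorem}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Pursuit acting on one block at a time]{On a linear differential game in $\ell^2$ with a pursuer acting on one block at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pursuit game with integral constraints is studied for countably many stable, uniformly normalizable blocks of bounded size, when the pursuer may act on only one block at a time. Let $N(r)$ count the blocks with decay rate at most $r$. Every deterministic strategy can be evaded. If $N(r)=O(r)$, a random strategy of arbitrarily small energy almost surely catches any evader who fixes his control without seeing the play. Otherwise a single control of the evader escapes all pursuers of finite energy. For scalar-plus-skew blocks with $N(r)=O(r)$, the exact asymptotics of the optimal pursuit time against an announced control of large energy is found. For the Dirichlet heat equation, controlled one mode at a time, the dichotomy separates dimensions $1$ and $2$ from the higher ones.
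\end{abstract}
\maketitle

\section{Introduction and statement of the problem}
Fix an integer $d\ge1$ and real square matrices $A_i$ of order $d_i\le d$, $i\in\NN$. The game is governed by the equations
\begin{equation}\label{eq:game}
\dot x_i=A_ix_i+u_i-v_i,\qquad x_i(0)=x_{i0}\in\RR^{d_i},\qquad i\in\NN.
\end{equation}
We call $x_i$ the $i$-th block of the state $x=(x_1,x_2,\dots)\in\ell^2$, and write $A=\operatorname{diag}(A_1,A_2,\dots)$. The pursuer chooses $u$ with energy $\int_0^\infty\|u\|^2dt\le\rho^2$ and tries to bring the state to the origin. The evader chooses $v$ with energy at most $\sigma^2$ and tries to prevent this.

Ruziboev, Mamayusupov, Ibragimov and Khaitmetov \cite{RMIK} proposed \eqref{eq:game} as a model of countably many independent particles. For stable, uniformly normalizable blocks and $\rho>\sigma$, their pursuer wins by repeating $v$ and adding a control built from the Gramian. He therefore pushes infinitely many particles at every instant. We ask: \emph{can the pursuer still win if he may push only one particle at a time?}

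The answer depends on the number $N(r)$ of blocks that decay at rate at most $r$, and not on the ratio $\rho/\sigma$. In the absence of an evader, every state can be steered to zero exactly when $N$ grows at most exponentially. In the game every deterministic strategy fails. Against an evader who does not observe the play, a random strategy succeeds exactly when $N$ grows at most linearly, and then it does so for all $\rho,\sigma>0$. The authors of \cite{RMIK} expected stability to make up for a weak pursuer, and this confirms their expectation for such blocks and such evaders.

Optimal pursuit times for infinite systems with unrestricted action were studied, for example, in \cite{Ib}. The work closest to our restriction concerns switching controls, introduced by Zuazua \cite{Zu}. Chaves-Silva, Ervedoza and Souza \cite{CES} showed that a self-adjoint parabolic system which is null controllable in arbitrarily small time by finitely many actuators remains so when only one is active at a time. Stabilization by switching is treated in \cite{AKR,Be}, and control of a finite flock through one agent at a time in \cite{CFPT}. These papers have no adversary, and we know of no earlier treatment of the game considered here. With countably many actuators even the conclusion of \cite{CES} can fail, as Theorem \ref{thm:control} shows. The use of chance against an evader who cannot see the pursuer is familiar from search games \cite{Gal}.

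\section{Main results}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell^2$ and operator norms, and $\|\cdot\|_2$ for the $L^2$ norm in time.

\begin{definition}[\cite{RMIK}]
The family $\{A_i\}$ is \textbf{uniformly normalizable} if, for some $C\ge1$, each $A_i$ is brought to Jordan form by a (possibly complex) matrix $P_i$ with $\|P_i\|\,\|P_i^{-1}\|\le C$.
\end{definition}

\emph{Throughout the paper $\{A_i\}$ is uniformly normalizable and all eigenvalues have negative real part.} Put
\[
\al_i=-\max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}A_i\},\qquad N(r)=\#\{i:\al_i\le r\},\qquad c=\sup_{r>0}\frac{N(r)}r.
\]
Infinite values are allowed. The number $c$ is finite exactly when $N(r)=O(r)$ as $r\to\infty$. Whenever $\al_i\to\infty$ we number the blocks so that $\al_1\le\al_2\le\dots$. For finite $c$ this gives $\al_i\ge i/c$.

\begin{definition}
Let $B(\theta)$ be the closed ball of radius $\theta$ in $L^2(0,\infty;\ell^2)$. A control $u$ is \textbf{switching} if, for almost every $t$, at most one block $u_i(t)$ is nonzero. The switching controls in $B(\theta)$ form the set $S(\theta)$.
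\end{definition}

We begin with the control problem. Let $T_*=\limsup_{r\to\infty}\frac{\log N(r)}{2r}\in[0,\infty]$.

\begin{Theorem}\label{thm:control}
Let $v=0$ and $T,\theta>0$.
\begin{itemize}
\item[(i)] Every $x_0\in\ell^2$ can be steered to $0$ at time $T$ by a switching control of finite energy if and only if
\[
\Gamma(T):=\sup_{r\ge0}\,(1+r)\sum_{\al_i\ge r}e^{-2\al_iT}<\infty.
\]
This holds for $T>T_*$ and fails for $T<T_*$.
\item[(ii)] Every $x_0\in\ell^2$ can be steered to $0$ at some time by a control in $S(\theta)$ if and only if $T_*<\infty$.
\end{itemize}
\end{Theorem}

In the game the pursuer uses $S(\rho)$ and the evader uses $B(\sigma)$. The capture time is $\tau(u,v)=\inf\{t\ge0:x(t)=0\}$, with $\inf\emptyset=\infty$.

\begin{definition}
A \textbf{strategy} is a map $U:B(\sigma)\to S(\rho)$ such that, for each $t$, the restriction of $U(v)$ to $[0,t]$ depends only on the restriction of $v$ to $[0,t]$. A \textbf{random strategy} is a family of strategies $U_\omega$ indexed by a random parameter $\omega$, which is drawn independently of $v$.
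\end{definition}

The main result is the following dichotomy.

\begin{Theorem}\label{thm:game}
Let $\rho,\sigma>0$ and $x_0\in\ell^2\setminus\{0\}$.
\begin{itemize}
\item[(i)] For every strategy $U$ there is $v\in B(\sigma)$ with $\tau(U(v),v)=\infty$.
\item[(ii)] If $c<\infty$, there is a random strategy such that for every $v\in B(\sigma)$ capture occurs almost surely, and
\[
\mathbb E\,\tau(U_\omega(v),v)\le K\Big(1+\frac{\sigma^2+\|x_0\|^2}{\rho^2}\Big),\qquad K=K(C,d,c).
\]
\item[(iii)] If $c=\infty$, there is $v\in B(\sigma)$ such that $\tau(u,v)=\infty$ for every locally square integrable switching control $u$.
\end{itemize}
\end{Theorem}

The pursuer in (ii) never observes $v$. He measures finitely many blocks of the state at each of countably many instants. In (iii) he loses even if $v$ is announced in advance.

Next we determine how long an evader who announces his control can survive. The \textbf{optimal pursuit time} in this sense is
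\[
\vartheta=\sup_{v\in B(\sigma)}\ \inf_{u\in S(\rho)}\tau(u,v).
\]
For nonzero, finitely supported sequences $y_i\ge0$ put
\[
P(y)=\sum_i\frac{y_i^2}{\al_i^2},\qquad Q(y)=\int_0^\infty\max_iy_i^2e^{-2\al_is}\,ds,\qquad\kappa=\sup_y\frac{P(y)}{Q(y)}.
\]

\begin{Theorem}\label{thm:time}
Suppose that $A_i+\al_iI$ is skew-symmetric for every $i$ and that $c<\infty$. Let $\rho>0$ and $x_0\ne0$.
\begin{itemize}
\item[(i)] We have $\kappa\le2ec$. There is $D<\infty$, independent of $\sigma$, such that
\[
\vartheta\le\kappa\frac{\sigma^2}{\rho^2}+D\quad\text{for all }\sigma>0,\qquad\text{and}\qquad\lim_{\sigma\to\infty}\frac{\rho^2}{\sigma^2}\,\vartheta=\kappa.
\]
\item[(ii)] If $N(r)/r\to c_\infty>0$ as $r\to\infty$, then $\vartheta\ge2ec_\infty\sigma^2/\rho^2$ for all $\sigma>0$. If moreover $c_\infty=c$, then $\kappa=2ec$ and
\[
2ec\,\frac{\sigma^2}{\rho^2}\le\vartheta\le2ec\,\frac{\sigma^2}{\rho^2}+D.
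\]
\end{itemize}
\end{Theorem}

Every random strategy satisfies $\sup_v\mathbb E\tau\ge\vartheta$. So for these blocks the order $\sigma^2/\rho^2$ in Theorem \ref{thm:game}(ii) is optimal as $\sigma\to\infty$.

In \cite{RMIK} independent particles are viewed as a step towards weakly interacting ones. Our dichotomy extends to
\begin{equation}\label{eq:inter}
\dot x=Ax+F(x)+u-v,\qquad F:\ell^2\to\ell^2\text{ Lipschitz},\quad F(0)=0.
\end{equation}

\begin{Theorem}\label{thm:inter}
Suppose that $\al_i\to\infty$. Then Theorem \ref{thm:game}(iii) holds for \eqref{eq:inter}. Theorem \ref{thm:game}(ii) holds for \eqref{eq:inter} if the Lipschitz constant of $F$ is at most a number $\eps_0(C,d,c)>0$.
\end{Theorem}

Finally, consider $\partial_tx=\Delta x+u-v$ with Dirichlet conditions in a bounded domain $\Omega\subset\RR^n$. In an orthonormal eigenbasis this is \eqref{eq:game} with $d_i=1$, and a switching control excites one mode at a time. Weyl's law \cite[Chapter 3]{FLW} says that $N(r)/r^{n/2}$ has a finite positive limit, equal to $|\Omega|/4\pi$ when $n=2$. The theorems above therefore give the following.

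\begin{corollary}
This equation is null controllable by switching controls in any positive time and any dimension. Case (ii) of Theorem \ref{thm:game} occurs for $n\le2$, and case (iii) for $n\ge3$. If $n=2$ and P\'olya's inequality $N(r)\le|\Omega|r/4\pi$ holds for all $r>0$, then for $x_0\ne0$
\[
0\le\vartheta-\frac{e|\Omega|}{2\pi}\,\frac{\sigma^2}{\rho^2}\le D,\qquad\text{with $D$ independent of }\sigma.
\]
\end{corollary}

P\'olya's inequality holds for tiling domains \cite{Po} and discs \cite{FLPS}. A proof for all bounded simply connected planar domains is given in the preprint \cite{TW}.

\section{Preliminary estimates}
\subsection{Estimate for $\|e^{tA_i}\|$}
Exponentiating the Jordan form gives
\begin{equation}\label{eq:exp}
\|e^{tA_i}\|\le C(1+t)^{d-1}e^{-\al_it},\qquad t\ge0.
\end{equation}
Hence $e^{tA}$ is a strongly continuous semigroup on $\ell^2$. For locally square integrable controls, \eqref{eq:game} and \eqref{eq:inter} have unique continuous $\ell^2$-valued solutions in the sense of the variation of constants formula.

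\subsection{Test vectors}
If $u$ is switching and $w_i\ge0$ are measurable functions, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:switch}
\sum_i\int_0^Tw_i(T-t)|u_i(t)|\,dt\le\|u\|_{L^2(0,T)}\Big(\int_0^T\sup_iw_i(s)^2\,ds\Big)^{1/2}.
\end{equation}
A maximum over the actuators, as on the right, is also the basis of the variational method of \cite{Zu}. The next lemma isolates the slowest motion in each block.

\begin{lemma}
For each $i$ there is a continuous $p_i:\RR\to\RR^{d_i}$ with $\frac1{2C}\le|p_i|\le1$ such that every solution of $\dot x_i=A_ix_i+g_i$ satisfies
\begin{equation}\label{eq:test}
\langle x_i(T),p_i(T)\rangle=e^{-\al_iT}\langle x_i(0),p_i(0)\rangle+\int_0^Te^{-\al_i(T-t)}\langle g_i(t),p_i(t)\rangle\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Let $A_i^*y=\lambda y$ with $|y|=1$ and $\operatorname{Re}\lambda=-\al_i$, taking $y$ real if $\lambda$ is real. Put $p_i(t)=\operatorname{Re}(e^{-(\lambda+\al_i)t}y)$. Then $|p_i|\le1$ and $\dot p_i+A_i^*p_i=-\al_ip_i$, which gives \eqref{eq:test}. If $\lambda$ is real, then $|p_i|=1$. Otherwise the spectral projection of $A_i^*$ at $\lambda$ maps $p_i(t)$ to $\frac12e^{-(\lambda+\al_i)t}y$. This projection has norm at most $C$, so $|p_i(t)|\ge1/(2C)$.
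\end{proof}

\section{Proof of Theorem \ref{thm:control}}
\subsection{Null controllability at a given time}
Let $\Gamma=\Gamma(T)<\infty$. Then $\al_i\to\infty$, so the blocks are ordered. Put
\[
m_i=\frac T\Gamma e^{-2\al_iT},\qquad s_i=\sum_{j\ge i}m_j\le\frac T{1+\al_i}.
\]
The intervals $[T-s_i,T-s_{i+1})\subset[0,T]$ are disjoint and have lengths $m_i$. Let $u_i(t)=-m_i^{-1}e^{tA_i}x_{i0}$ on the $i$-th interval and $u_i=0$ elsewhere. Then $u$ is switching and $x(T)=0$. By \eqref{eq:exp} and $\al_is_i\le T$,
\begin{equation}\label{eq:cost}
\|u\|_2^2\le C^2(1+T)^{2d}e^{2T}\,\frac\Gamma T\,\|x_0\|^2.
\end{equation}

Conversely, take a square summable real sequence $\xi$ and put $x_{i0}=\xi_ip_i(0)/|p_i(0)|^2$. If a switching control $u$ steers $x_0$ to zero at time $T$, then \eqref{eq:test} gives $e^{-\al_iT}|\xi_i|\le\int_0^Te^{-\al_i(T-t)}|u_i|\,dt$. Since $\int_0^Te^{-2rs}ds\le(T+1)/(1+r)$, inequality \eqref{eq:switch} yields
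\begin{equation}\label{eq:nec}
\sqrt{1+r}\sum_{\al_i\ge r}e^{-\al_iT}|\xi_i|\le\sqrt{T+1}\,\|u\|_2\qquad\text{for all }r\ge0.
\end{equation}
Suppose that such a $u$ exists for every $\xi$. Apply the uniform boundedness principle to the functionals $\xi\mapsto\sqrt{1+r}\sum_{i\in G}e^{-\al_iT}\xi_i$, where $r\ge0$ and $G\subset\{i:\al_i\ge r\}$ is finite. It gives $\Gamma(T)<\infty$.

If $T<T_*$, then $\sum_ie^{-2\al_iT}\ge\sup_rN(r)e^{-2rT}=\infty$. If $T_*<T'<T$, then
\[
\sum_{\al_i\ge r}e^{-2\al_iT}\le e^{-2r(T-T')}\sum_ie^{-2\al_iT'}=e^{-2r(T-T')}\,2T'\int_0^\infty N(s)e^{-2sT'}ds.
\]
The last integral converges, so $\Gamma(T)<\infty$. This proves (i).

\subsection{Null controllability in large}
If $T_*<\infty$, then $\inf_i\al_i>0$ and $e^{tA}x_0\to0$. Fix $T>T_*$, wait until the state is so small that the bound \eqref{eq:cost} is below $\theta^2$, and then use the control above.

If $T_*=\infty$, then $(e^{-\al_im})_i$ is not square summable for any $m\in\NN$. Choose nonnegative unit sequences $\xi^{(m)}$ with $\sum_ie^{-\al_im}\xi_i^{(m)}=\infty$. For $\xi=\sum_m2^{-m}\xi^{(m)}$, inequality \eqref{eq:nec} with $r=0$ fails for every $T$ and $u$. This proves (ii). \qed

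\section{Differential game problem: Proof of Theorem \ref{thm:game}}
\subsection{Evasion from a deterministic strategy}
The evader answers the pursuer with a short delay, a usual device under integral constraints. He spreads each answer over $n$ blocks, which divides its cost by $n$. The time steps are harmonic, as in Besicovitch's solution of the lion and man problem \cite{Li}.

Choose $n\ge32\rho^2/\sigma^2$ so large that $V(t)=\sum_{i\le n}|x_i(t)|$ has $V(0)>0$. Let $a=\max_{i\le n}\|A_i\|$, and choose $\eta>0$ with $a\eta\le1/2$ and $5\rho\sqrt{e\eta}<V(0)$. For $k\ge0$ put
\[
h_k=\frac\eta{k+1},\qquad t_0=0,\qquad t_{k+1}=t_k+h_k,\qquad\mu_k=2\int_{t_k}^{t_{k+1}}\|u\|\,dt,
\]
and let $\mu_{-1}=0$. Then $t_k\to\infty$ and $e^{ah_k}\le2$. Write $x_i(t_k)=|x_i(t_k)|\nu_{i,k}$ with $|\nu_{i,k}|=1$. On $[t_k,t_{k+1})$ define
\[
v_i(t)=-\frac{\mu_{k-1}}{nh_k}\,e^{(t-t_k)A_i}\nu_{i,k}\quad(i\le n),\qquad v_i(t)=0\quad(i>n).
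\]
Step $0$ costs nothing. For $k\ge1$ we have $h_{k-1}\le2h_k$, so step $k$ costs at most
\[
\frac{4\mu_{k-1}^2}{nh_k}\le\frac{32}n\int_{t_{k-1}}^{t_k}\|u\|^2dt.
\]
The part of $v$ already constructed, extended by zero, thus lies in $B(\sigma)$. It determines $u=U(v)$ on the same interval, and hence the next step of $v$. By induction we obtain $v\in B(\sigma)$ on $[0,\infty)$.

As $u$ is switching, $\sum_i|u_i|=\|u\|$. Also $|e^{sA_i}\nu_{i,k}|\ge e^{-as}$ for $s\ge0$. The variation of constants formula therefore gives, for $t\in[t_k,t_{k+1}]$,
\[
V(t_{k+1})\ge e^{-ah_k}\big(V(t_k)+\mu_{k-1}\big)-\mu_k,\qquad V(t)\ge e^{-ah_k}V(t_k)-\mu_k.
\]
The first inequality implies $V(t_k)+\mu_{k-1}\ge e^{-at_k}V(0)$. We have $t_{k+1}\le\eta(1+\log(k+1))$ and $\mu_k\le2\rho\sqrt{h_k}$, so the second implies
\[
V(t)\ge e^{-at_{k+1}}V(0)-\mu_{k-1}-\mu_k\ge\frac{V(0)-5\rho\sqrt{e\eta}}{\sqrt{e(k+1)}}>0.
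\]
This proves (i).

\subsection{A single attempt at capture}\label{sec:attempt}
Let $c<\infty$ and $\gamma=1/(2c)$. By \eqref{eq:exp} and $\al_i\ge2\gamma i$, there is $M=M(C,d,c)$ with
\begin{equation}\label{eq:decay}
\|e^{tA_i}\|\le Me^{-\gamma it},\qquad t\ge0,\quad i\in\NN.
\end{equation}
In this subsection and the next we treat \eqref{eq:inter}, where $F$ has Lipschitz constant at most $\eps_0=\min\{1,\gamma/(2M)\}$. Theorem \ref{thm:game} is the case $F=0$. The sign $\lesssim$ means inequality up to a factor depending only on $C,d,c$.

An \emph{attempt} lasts one unit of time. We describe it on $[0,1]$, with initial state $\xi$. As in the method of Lebeau and Robbiano \cite{LR}, a growing number of blocks is cancelled on shrinking intervals. For $k\ge0$ let now $t_k=1-2^{-k}$ and $J_k=[t_k,t_{k+1})$. Fix disjoint intervals $J_{k,i}\subset J_k$, $1\le i\le2^k$, of lengths
\[
l_{k,i}=\tfrac14\,2^{-3k/2}\,i^{-1/2}.
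\]
They fit, because $\sum_{i\le2^k}i^{-1/2}\le2\cdot2^{k/2}$. The pursuer uses the switching control
\begin{equation}\label{eq:feedback}
u_i(t)=-l_{k,i}^{-1}\,e^{(t-t_k)A_i}x_i(t_k)\quad\text{for }t\in J_{k,i},\qquad u_i(t)=0\quad\text{otherwise}.
\end{equation}

\begin{proposition}\label{prop:attempt}
Let $q_i(s)=(i/s)^{1/2}e^{-\gamma is/2}$. For $v\in L^2(0,1;\ell^2)$ the control \eqref{eq:feedback} gives $x(t)\to0$ as $t\uparrow1$, and
\begin{equation}\label{eq:energy}
\int_0^1\|u\|^2dt\lesssim\|\xi\|^2+\sum_i\int_0^1\big(1+q_i(1-t)\big)|v_i(t)|^2dt.
\end{equation}
\end{proposition}

The right side may be infinite. However, $\int_0^\infty q_i\,ds$ is finite and independent of $i$, which will let us average over the starting time.

\begin{proof}
Put $g=F(x)-v$. For $t\in J_k$ we have
\begin{equation}\label{eq:inside}
x_i(t)=\chi_i(t)e^{(t-t_k)A_i}x_i(t_k)+\int_{t_k}^te^{(t-s)A_i}g_i(s)\,ds,\qquad0\le\chi_i\le1,
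\end{equation}
and if $i\le2^k$, the factor $\chi_i$ reaches zero by the time $t_{k+1}$. Let $k_i$ be the least $k\ge0$ with $2^k\ge i$, so that $i\le2^{k_i}<2i$. The pursuer does not touch block $i$ before $t_{k_i}$. By \eqref{eq:decay} and the Cauchy--Schwarz inequality,
\begin{align}
|x_i(t_k)|^2&\lesssim e^{-2\gamma it_k}|\xi_i|^2+\frac1i\int_0^{t_k}e^{-\gamma i(t_k-s)}|g_i(s)|^2ds,&&k\le k_i,\label{eq:before}\\
|x_i(t_k)|^2&\lesssim2^{-k}\int_{J_{k-1}}|g_i(s)|^2ds,&&k>k_i.\label{eq:after}
\end{align}
For $k\le k_i$ we have $1/i\lesssim2^{-k}$. Also $e^{-2\gamma it_k}\lesssim2^{-k}$, since $t_k\ge1/2$ unless $k=0$. Summing over $i$ and using \eqref{eq:inside}, we get
\[
\|x(t)\|^2\lesssim(1-t)\Big(\|\xi\|^2+\int_0^t\|g\|^2ds\Big),\qquad0\le t<1.
\]
Since $\|g\|\le\|x\|+\|v\|$, Gronwall's inequality turns this into
\begin{equation}\label{eq:state}
\|x(t)\|^2\lesssim(1-t)\Big(\|\xi\|^2+\int_0^1\|v\|^2ds\Big).
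\end{equation}
In particular $x(t)\to0$.

The energy spent on block $i$ is at most $M^2\sum_{k\ge k_i}l_{k,i}^{-1}|x_i(t_k)|^2$. For $k=k_i$ we have $l_{k,i}^{-1}\lesssim i^2$ and $1-t_k\le1/i$, so \eqref{eq:before} gives
\[
l_{k,i}^{-1}|x_i(t_k)|^2\lesssim|\xi_i|^2+\int_0^1ie^{-\gamma i(1-s)}|g_i|^2ds\lesssim|\xi_i|^2+\int_0^1q_i(1-s)|g_i|^2ds.
\]
For $k>k_i$ and $s\in J_{k-1}$ we have $1-s\le2^{1-k}\le1/i$, so \eqref{eq:after} gives
\[
l_{k,i}^{-1}|x_i(t_k)|^2\lesssim(2^ki)^{1/2}\int_{J_{k-1}}|g_i|^2ds\lesssim\int_{J_{k-1}}q_i(1-s)|g_i|^2ds.
\]
Therefore $\int_0^1\|u\|^2dt\lesssim\|\xi\|^2+\sum_i\int_0^1q_i(1-s)|g_i|^2ds$. Finally, $q_i(s)\lesssim1/s$ for all $i$. The term $F(x)$ in $g$ thus contributes at most a multiple of $\int_0^1\|x(s)\|^2(1-s)^{-1}ds$, which is bounded by means of \eqref{eq:state}. This proves \eqref{eq:energy}.
\end{proof}

\subsection{The random strategy}\label{sec:random}
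Let $\dot z=Az+F(z)+w$ and $z(0)=x_0$. By \eqref{eq:decay} and Young's inequality, on every interval $[0,T]$,
\[
\|z\|_2\le\frac M{\sqrt{2\gamma}}\|x_0\|+\frac M\gamma\big(\eps_0\|z\|_2+\|w\|_2\big).
\]
Hence $\int_0^\infty\|z\|^2dt\lesssim\|x_0\|^2+\|w\|_2^2$. Take $w=\tilde u-v$ with $\tilde u\in B(\rho)$ and $v\in B(\sigma)$. Let $\mathcal E(s)$ be the energy of a full attempt against $v$ that starts at time $s$ from the state $z(s)$. Integrating \eqref{eq:energy} over $s$ gives
\begin{equation}\label{eq:average}
\int_0^\infty\mathcal E(s)\,ds\le E:=K_0\big(\|x_0\|^2+\rho^2+\sigma^2\big),\qquad K_0=K_0(C,d,c).
\end{equation}

For $m\ge1$ put $L_m=2^{m+2}E/\rho^2$, and let $a_1=0$, $a_{m+1}=a_m+L_m+1$. Draw independent times $\omega_m$, uniformly distributed on $[a_m,a_m+L_m]$. The pursuer starts his $m$-th attempt at $\omega_m$ and allots it the energy $2^{-m}\rho^2$. At the beginning of each stage $J_k$, formula \eqref{eq:feedback} tells him its cost. He abandons the attempt if this stage would take him over the allowance. Outside the attempts $u=0$. For each $\omega=(\omega_m)$ this defines a strategy with values in $S(\rho)$. By Proposition \ref{prop:attempt}, an attempt that is never abandoned ends in capture.

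Fix $v$ and condition on $\omega_1,\dots,\omega_{m-1}$. Let $\tilde u$ be the control used before $a_m$, extended by zero. The corresponding $z$ does not depend on $\omega_m$, and $x(\omega_m)=z(\omega_m)$. The $m$-th attempt is abandoned only if $\mathcal E(\omega_m)>2^{-m}\rho^2$. By \eqref{eq:average} and Markov's inequality, this has conditional probability at most $2^mE/(L_m\rho^2)=1/4$. Consequently
\[
\mathbb E\tau\le\sum_{m\ge1}4^{1-m}(L_m+1)=\frac{16E}{\rho^2}+\frac43,
\]
which proves (ii).

\subsection{A control that is never caught}\label{sec:never}
Let $c=\infty$ and $F=0$. Then $\limsup_{r\to\infty}N(r)/r=\infty$. So we can choose numbers $r_k\ge k$ and disjoint finite sets $G_k\subset\{i:\al_i\le r_k\}$, $k\ge1$, of cardinalities $n_k\ge4^kr_k$. Changing the sign of $p_i$ if necessary, assume $\langle x_{i0},p_i(0)\rangle\ge0$. Define
\[
v_i(t)=-b_ke^{-t/2}\frac{p_i(t)}{|p_i(t)|}\quad\text{for }i\in G_k,\qquad b_k=\frac\sigma{\sqrt{2^kn_k}},
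\]
and $v_i=0$ for the other $i$. Then $\|v\|_2=\sigma$.

Suppose that $x(T)=0$ for some $T>0$ and some switching $u\in L^2(0,T;\ell^2)$. Let $w_i$ be the probability density on $[0,T]$ proportional to $e^{-\al_is}$. By \eqref{eq:test},
\begin{equation}\label{eq:each}
\frac{b_ke^{-T/2}}{2C}\le\int_0^Tw_i(T-t)|u_i(t)|\,dt,\qquad i\in G_k.
\end{equation}
Since $w_i$ decreases, $w_i(s)\le1/s$ and $w_i(s)\le w_i(0)\le\al_i+1/T$. For $k\ge1/T$ and $i\in G_k$ we thus have $w_i(s)\le\min\{2r_k,1/s\}$. The last function has norm $2\sqrt{r_k}$ in $L^2(0,\infty)$. Summing \eqref{eq:each} over $G_k$ and using \eqref{eq:switch}, we obtain
\begin{equation}\label{eq:contra}
\frac{\sigma e^{-T/2}}{2C}\,2^{-k/2}\sqrt{n_k}\le2\sqrt{r_k}\,\|u\|_{L^2(0,T)}\le2\|u\|_{L^2(0,T)}\,2^{-k}\sqrt{n_k}.
\end{equation}
This is false for large $k$, and (iii) follows. \qed

\section{Optimal pursuit time: Proof of Theorem \ref{thm:time}}
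Multiply $x_i,u_i,v_i$ by the orthogonal matrix $e^{-t(A_i+\al_iI)}$. This preserves energies, the switching property and capture times. We may therefore assume that $A_i=-\al_iI$.

\subsection{Schedules}
A \emph{$k$-schedule} is a family of disjoint intervals $I_i\subset[0,\infty)$ such that
\[
\int_{I_i}e^{-2\al_is}ds\ge\frac1{k\al_i^2}\qquad\text{for all }i.
\]
The pursuer will act on block $i$ while the time left until capture lies in $I_i$.

\begin{lemma}\label{lem:schedule}
We have $\kappa\le2ec$. There is a $\kappa$-schedule of the form $I_i=[s_i,s_{i-1})$, where $\infty=s_0>s_1>s_2>\dots$.
\end{lemma}

\begin{proof}
If a $k$-schedule exists, then $Q(y)\ge\sum_iy_i^2\int_{I_i}e^{-2\al_is}ds\ge P(y)/k$, so $\kappa\le k$. Put
\[
\phi(n,\al)=\frac{1+\log(c\al/n)}{2\al}\quad(n\ge1),\qquad\phi(0,\al)=\infty.
\]
For $\al\ge n/c$ this function is positive and nonincreasing in $\al$. Thus $\phi(i,\al_{i+1})\le\phi(i,\al_i)$, and the intervals $[\phi(i,\al_i),\phi(i-1,\al_i))$ are disjoint. Since $e^{-2\al\phi(n,\al)}=n/(ec\al)$, the integral of $e^{-2\al_is}$ over the $i$-th interval is $1/(2ec\al_i^2)$. This is a $2ec$-schedule, so $\kappa\le2ec$.

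Now fix $n$ and let $k=\kappa+1/n$. Starting from $s_n=0$, define $s_{i-1}$ for $i=n,\dots,1$ by
\[
\int_{s_i}^{s_{i-1}}e^{-2\al_is}ds=\frac1{k\al_i^2}.
\]
We claim that every step has a finite solution. Otherwise, at the first failure $i=j$, we have $\int_{s_j}^\infty e^{-2\al_js}ds\le1/(k\al_j^2)$. Put $s_{j-1}=\infty$. Choose $y_j,\dots,y_n>0$ with $y_ie^{-\al_is_i}=y_{i+1}e^{-\al_{i+1}s_i}$ for $j\le i<n$, and let the other $y_i$ vanish. The function equal to $\log y_i-\al_is$ on $[s_i,s_{i-1})$ is continuous and has nondecreasing slopes, so it is the maximum of its affine pieces. Hence
\[
Q(y)=\sum_{i=j}^ny_i^2\int_{s_i}^{s_{i-1}}e^{-2\al_is}ds\le\frac{P(y)}k,
\]
which contradicts $k>\kappa$.

The step $i=1$ gives $e^{-2\al_1s_1}\ge2/((\kappa+1)\al_1)$, so $s_1$ is bounded independently of $n$. Let $n\to\infty$ along a subsequence on which every $s_i$, $i\ge1$, converges, and replace $s_0$ by $\infty$. The limit is the required schedule.
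\end{proof}

\subsection{Upper bound}
Fix $v\in B(\sigma)$. The trajectory with $u=0$ is $z(t)=e^{tA}x_0-\zeta(t)$, where $\zeta_i(t)=\int_0^te^{-\al_i(t-s)}v_i(s)\,ds$. By Young's inequality,
\begin{equation}\label{eq:young}
\int_0^\infty\|A\zeta(t)\|^2dt\le\sigma^2.
\end{equation}
Take the schedule of Lemma \ref{lem:schedule} and put $\delta(T)=e^{-2\al_1(T-s_1)}$. For $T>s_1$, only $I_1$ extends beyond $T$, so
\[
W_i:=\int_{I_i\cap[0,T]}e^{-2\al_is}ds\ge\frac{1-\delta(T)}{\kappa\al_i^2}.
\]
Let $u_i(T-s)=-W_i^{-1}e^{-\al_is}z_i(T)$ for $s\in I_i\cap[0,T]$, and $u_i=0$ elsewhere. This switching control gives $x(T)=0$. Its energy is
\[
\sum_i\frac{|z_i(T)|^2}{W_i}\le\frac{\kappa\|Az(T)\|^2}{1-\delta(T)}.
\]
If no control in $S(\rho)$ gives $x(T)=0$, it follows that
\[
\sqrt\kappa\,\|A\zeta(T)\|\ge\rho\,(1-\eps(T)),\qquad\eps(T):=\delta(T)+\frac{\sqrt\kappa}\rho\|Ae^{TA}x_0\|.
\]
For $0<T\le s_1$ this is trivially true. In either case $\kappa\rho^{-2}\|A\zeta(T)\|^2\ge1-\min\{1,2\eps(T)\}$. Integrating over $0<T<\inf_u\tau(u,v)$ and using \eqref{eq:young}, we find
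\[
\inf_{u\in S(\rho)}\tau(u,v)\le\kappa\frac{\sigma^2}{\rho^2}+D,\qquad D:=\int_0^\infty\min\{1,2\eps(T)\}\,dT.
\]
Here $D<\infty$, because $\|Ae^{TA}x_0\|\le\al_1e^{-\al_1T}\|x_0\|$ for $T\ge1/\al_1$.

\subsection{Lower bound}
Write $x_{i0}=|x_{i0}|\nu_i$ with $|\nu_i|=1$, and consider controls $v_i=-f_i(t)\nu_i$ with $f_i\ge0$. If $x(T)=0$, then for all $i$
\begin{equation}\label{eq:push}
e^{-\al_iT}|x_{i0}|+\int_0^Te^{-\al_i(T-t)}f_i(t)\,dt\le\int_0^Te^{-\al_i(T-t)}|u_i(t)|\,dt.
\end{equation}
The right side is at most $\rho\sqrt T$, and some $x_{i0}$ is nonzero. Hence $T\ge T_0$ for a number $T_0>0$ independent of $f$ and $\sigma$. In particular $\vartheta\ge T_0$.

Fix $y$ as in the definition of $\kappa$, and let $\beta=\max\{(1-e^{-\al_iT_0})^{-1}:y_i\ne0\}$. Given $L\ge T_0$, let $\psi=\beta$ on $[0,T_0)$, $\psi=1$ on $[T_0,L]$ and $\psi=0$ afterwards. Take
\[
f_i=b\,\frac{y_i}{\al_i}\,\psi,\qquad\text{where }b>0\text{ and }b^2P(y)\big(L+(\beta^2-1)T_0\big)=\sigma^2.
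\]
Then $\|v\|_2=\sigma$. If $y_i\ne0$, the choice of $\beta$ gives $\int_0^Te^{-\al_i(T-t)}\psi(t)\,dt\ge1/\al_i$ at $T=T_0$, and hence for all $T\in[T_0,L]$. Multiply \eqref{eq:push} by $y_i$, sum over $i$ and use \eqref{eq:switch}. We see that capture in $[0,L]$ requires $bP(y)\le\rho\sqrt{Q(y)}$. Substituting the value of $b$, we conclude that
\begin{equation}\label{eq:lower}
\vartheta\ge\frac{P(y)}{Q(y)}\,\frac{\sigma^2}{\rho^2}-(\beta^2-1)T_0.
\end{equation}
Divide by $\sigma^2/\rho^2$, let $\sigma\to\infty$ and take the supremum over $y$. Together with the upper bound, this proves (i).

For (ii), take $y_i^2=\al_i$ when $r<\al_i\le r^2$, and $y_i=0$ otherwise. As $r\to\infty$ we have $\beta\to1$ and
\[
P(y)=\frac{N(r^2)}{r^2}-\frac{N(r)}r+\int_r^{r^2}\frac{N(s)}{s^2}\,ds=(c_\infty+o(1))\log r.
\]
The function $\al\mapsto\al e^{-2\al s}$ increases up to $\al=1/(2s)$ and then decreases. Hence
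\[
Q(y)\le\int_0^{1/(2r^2)}r^2e^{-2r^2s}ds+\int_{1/(2r^2)}^{1/(2r)}\frac{ds}{2es}+\int_{1/(2r)}^\infty re^{-2rs}ds=\frac12+\frac{\log r}{2e}.
\]
Letting $r\to\infty$ gives $\kappa\ge2ec_\infty$ and, by \eqref{eq:lower}, $\vartheta\ge2ec_\infty\sigma^2/\rho^2$. The case $c_\infty=c$ now follows from (i). \qed

\section{Interacting blocks: Proof of Theorem \ref{thm:inter}}
The pursuit statement was proved in Sections \ref{sec:attempt} and \ref{sec:random}. Let $c=\infty$, and let $F$ have any Lipschitz constant.

Denote by $X_k$ the set of all states $x(t)$, $0\le t\le k$, reached from $x_0$ by solutions of \eqref{eq:inter} with $\|u-v\|_{L^2(0,t)}\le k$. By Gronwall's inequality $X_k$ is bounded. So $g=F(x)+u-v$ is bounded in $L^2(0,t;\ell^2)$, uniformly over these solutions. By \eqref{eq:exp},
\[
|x_i(t)|^2\le2C^2(1+k)^{2d}\Big(|x_{i0}|^2+\frac1{2\al_i}\int_0^t|g_i|^2ds\Big).
\]
Since $\al_i\to\infty$, the elements of $X_k$ have uniformly small tails. Thus $X_k$ is relatively compact, and so is $F(X_k)$. Choose $j_k$ such that $\sum_{i\ge j_k}|F_i(x)|^2\le4^{-k}$ for all $x\in X_k$.

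The function $N$ is finite and is not $O(r)$, so $(N(r)-N(r/2))/r$ is unbounded as $r\to\infty$. In Section \ref{sec:never} we may therefore also require that $\al_i>r_k/2$ and $i\ge j_k$ for $i\in G_k$. Define $v$ as there, and suppose that $x(T)=0$. Then \eqref{eq:each} holds with $|u_i|+|F_i(x)|$ in place of $|u_i|$. For large $k$ the trajectory lies in $X_k$ on $[0,T]$, and $w_i(s)\le2r_ke^{-r_ks/2}$ for $i\in G_k$. Hence
\[
\sum_{i\in G_k}\int_0^Tw_i(T-t)|F_i(x(t))|\,dt\le4\cdot2^{-k}\sqrt{n_k}.
\]
With this term added to the right side, \eqref{eq:contra} is still false for large $k$. \qed

\section{Conclusion}
For stable, uniformly normalizable blocks of bounded size, a pursuer who acts on one block at a time can catch every evader with a fixed control exactly when $N(r)=O(r)$. He can do so without knowing that control, provided he randomizes. The energies of the players affect only the duration of the pursuit.

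We found the exact leading constant of this duration only for announced controls and scalar-plus-skew blocks. For random strategies and these blocks we determined its order, but not the best constant. We did not treat interactions when $\al_i$ does not tend to infinity.

\end{document}
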